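\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\MC}{\operatorname{MC}}

\begin{document}

\title{A Short Proof of Duality for Martingale Transport\\ with Moment Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the duality theorem of Kolesnikov, Novikova and Sokolov for weak martingale transport with finitely many prescribed call prices. The proof applies the Lagrange multiplier rule twice, first to the prices and then to the martingale condition, and ends with a pointwise maximization. It constructs no optimal coupling and takes no derivatives, so the reference measure need not be absolutely continuous. As a complement, we show that there is no duality gap on the boundary of the set of admissible prices either.
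\end{abstract}

\section{Introduction}

For the quadratic cost, the transport problem of Monge and Kantorovich has a dynamic form, due to Benamou and Brenier~\cite{BB}. Its martingale counterpart~\cite{BBHK,HT} asks for the martingale with given initial and terminal laws $\mu$ and $\nu$ that stays closest to Brownian motion. In static terms, one maximizes $\int\MC(\pi^x,\gamma)\,\mu(dx)$ over martingale couplings $\pi(dx,dy)=\mu(dx)\pi^x(dy)$ of $\mu$ and $\nu$. Here $\gamma$ is the standard Gaussian law and
\[
\MC(\rho,\gamma):=\sup_{q\in\Pi(\rho,\gamma)}\int yz\,q(dy,dz),
\]
where $\Pi(\rho,\gamma)$ is the set of couplings of $\rho$ and $\gamma$. The dual problem is studied in~\cite{BBST}, and for other reference measures $\gamma$ in~\cite{T}.

Kolesnikov, Novikova and Sokolov~\cite{KNS} leave $\nu$ free and prescribe only $N$ call prices $\int(y-K_i)_+\,d\pi=c_i$. They consider
\begin{equation}\label{eq:problem}
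V(c):=\sup_\pi\left\{\int\MC(\pi^x,\gamma)\,\mu(dx)-\frac12\int y^2\,d\pi\right\},
\end{equation}
where $\pi$ runs over the square-integrable martingale couplings that start from $\mu$ and match these prices, and $\gamma$ is absolutely continuous. Their main result \cite[Theorem~3.1]{KNS} states that, for explicit convex functions $\Psi_\lambda$,
\[
V(c)\le\inf_{\lambda\in\R^N}\left\{\lambda\cdot c-\int\Psi_\lambda^*\,d\mu\right\},
\]
with equality when $c$ is interior to the set of admissible prices.

The core of their proof is an explicit solution of the problem in which the prices are penalized by $\lambda$. They identify the one-sided derivatives of an auxiliary function $H_\lambda$, deduce that $\Psi_\lambda$ is continuously differentiable, invert $\Psi_\lambda'$, and build from these maps a coupling that is shown to be a square-integrable martingale and optimal \cite[Lemmas~2.4, 2.5, 3.5]{KNS}. The vector $\lambda$ is then taken to be a supergradient of $V$, whose concavity they derive from primal existence and Brenier's theorem \cite[Lemmas~3.2, 3.3]{KNS}.

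We prove the theorem without any of these five lemmas. The idea is that, when the terminal law is free, every drift $h\in L^2(\mu)$ is realized at bounded cost by the trivial choice $Y=X+h(X)$. Hence the martingale condition has a Lagrange multiplier, and once it is introduced no constraint on $Y$ remains. One can then maximize pointwise, without having to check that the result is a martingale. The only tools are the supporting hyperplane theorem and basic integration theory. The argument works for every $\gamma$ with a finite second moment.

The ingredients have precedents. The inequality above and the multiplier for the prices are obtained essentially as in~\cite{KNS}; the latter step is classical for moment problems~\cite{Isii}. Laws of three variables, which make the problem linear, are used for semicontinuity in \cite[Lemma~3.2]{KNS}. Carlier, Malamut and Sylvestre \cite[Definition~2.1]{CMS} use perturbations of the drift as a constraint qualification, on compact spaces and with both marginals fixed; there it is an assumption, while here it holds automatically. The closest relative of our Lemma~\ref{lem:drift} is the argument of Tschiderer \cite[Lemma~2.6, Proposition~2.7]{T}, based on~\cite{BBST}, which varies the barycentre of a single conditional law and applies the Fenchel--Moreau theorem. We vary all barycentres at once, so no conditional laws have to be selected measurably and glued together.

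Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:duality} contains the whole proof. Section~\ref{sec:further} is a complement that the proof does not use. It extends the equality to all admissible $c$ and recovers the Bass martingale found in~\cite{KNS}.

\section{Problem statement and preliminaries}\label{sec:prelim}

Fix probability measures $\mu,\gamma$ on $\R$ with finite second moments and strikes $K_1<\dots<K_N$. Put
\[
g(y):=\bigl((y-K_1)_+,\dots,(y-K_N)_+\bigr).
\]
A probability measure $\pi(dx,dy)=\mu(dx)\pi^x(dy)$ belongs to $\mathcal M_2(\mu)$ if $\int y^2\,d\pi<\infty$ and $\pi^x$ has mean $x$ for $\mu$-a.e.\ $x$. For such $\pi$ write
\[
\overline C(\pi):=\int g(y)\,d\pi,\qquad
J(\pi):=\int\MC(\pi^x,\gamma)\,\mu(dx)-\frac12\int y^2\,d\pi .
\]
The admissible prices form the set $\mathcal C:=\overline C(\mathcal M_2(\mu))$, and for $c\in\mathcal C$ problem~\eqref{eq:problem} reads
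\[
V(c)=\sup\{J(\pi):\pi\in\mathcal M_2(\mu),\ \overline C(\pi)=c\}.
\]

Let $\varphi^*(u):=\sup_y\{uy-\varphi(y)\}$ denote the Legendre transform. For $\lambda\in\R^N$ the dual objects of~\cite{KNS} are
\[
f_\lambda(y):=\tfrac12y^2+\lambda\cdot g(y),\qquad
H_\lambda:=f_\lambda^*,\qquad
\Psi_\lambda(a):=\int H_\lambda(a+z)\,\gamma(dz),
\]
and the dual functional is
\[
D_c(\lambda):=\lambda\cdot c-\int\Psi_\lambda^*\,d\mu .
\]
These are all finite. Indeed, $g$ grows linearly, so for some constant $A=A_\lambda$,
\begin{equation}\label{eq:growth}
\tfrac14y^2-A\le f_\lambda(y)\le y^2+A,
\qquad\text{and hence}\qquad
-A\le H_\lambda(u)\le u^2+A .
\end{equation}
Thus $\Psi_\lambda$ is finite. Since $H_\lambda(a+z)\ge(a+z)x-f_\lambda(x)$, we have $-\Psi_\lambda(0)\le\Psi_\lambda^*(x)\le f_\lambda(x)-x\int z\,d\gamma$, so $\Psi_\lambda^*\in L^1(\mu)$.

To make the problem linear, we keep the reference variable as a third coordinate. Let $\mathcal Q$ be the convex set of laws $Q$ of triples $(X,Y,Z)$ with $(X,Z)\sim\mu\otimes\gamma$ and $\E_QY^2<\infty$. The \emph{drift} of $Q$ is the function $b_Q(x):=\E_Q[Y-X\mid X=x]$ in $L^2(\mu)$. It is characterized by
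\begin{equation}\label{eq:drift}
\langle\alpha,b_Q\rangle_{L^2(\mu)}=\E_Q[\alpha(X)(Y-X)],\qquad\alpha\in L^2(\mu),
\end{equation}
so it is affine in $Q$. Set
\[
\mathcal Q_0:=\{Q\in\mathcal Q:b_Q=0\},\qquad
F_\lambda(Q):=\E_Q[YZ-f_\lambda(Y)].
\]
The functional $F_\lambda$ is affine on $\mathcal Q$ and bounded above by $\E H_\lambda(Z)=\Psi_\lambda(0)$.

If $Q\in\mathcal Q_0$, then the law $\pi_Q$ of $(X,Y)$ lies in $\mathcal M_2(\mu)$. Every $\pi\in\mathcal M_2(\mu)$ arises in this way, from $Q=\pi\otimes\gamma$. Moreover, $X$ and $Z$ are independent, so for $\mu$-a.e.\ $x$ the law of $(Y,Z)$ given $X=x$ is a coupling of $\pi_Q^x$ and $\gamma$. Therefore
\begin{equation}\label{eq:lift}
\{\E_Qg(Y):Q\in\mathcal Q_0\}=\mathcal C,
\qquad\qquad
F_0(Q)\le J(\pi_Q)\quad\text{for }Q\in\mathcal Q_0 .
\end{equation}

\section{Duality theorem}\label{sec:duality}

\begin{theorem}\label{thm:main}
Let $\mu$ and $\gamma$ have finite second moments, and let $c\in\mathcal C$. Then
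\[
V(c)\le\inf_{\lambda\in\R^N}\left\{\lambda\cdot c-\int\Psi_\lambda^*(x)\,\mu(dx)\right\}.
\]
If $c\in\operatorname{int}\mathcal C$, then equality holds and the infimum is attained.
\end{theorem}

For absolutely continuous $\gamma$ this is \cite[Theorem~3.1]{KNS}. The proof uses two lemmas. The first is the classical multiplier rule, which we derive from the supporting hyperplane theorem \cite[Section~5.12]{L}: \emph{if a convex set $\Gamma$ in a real Hilbert space has nonempty interior and $u_0\notin\operatorname{int}\Gamma$, then some $v\ne0$ satisfies $\langle v,u\rangle\le\langle v,u_0\rangle$ for all $u\in\Gamma$.}

\begin{lemma}\label{lem:multiplier}
Let $S$ be a convex set and $\mathcal E$ a real Hilbert space. Let $F:S\to\R$ and $G:S\to\mathcal E$ be affine, with $F$ bounded above, and put $w(e):=\sup\{F(s):G(s)=e\}$, where $\sup\varnothing=-\infty$. If $w$ is bounded below near $0$, then there is $p\in\mathcal E$ such that
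\[
F(s)+\langle p,G(s)\rangle\le w(0)\qquad\text{for all }s\in S .
\]
For $\mathcal E=\R^N$, the hypothesis on $w$ holds whenever $0\in\operatorname{int}G(S)$.
\end{lemma}

\begin{proof}
The convex set $\Gamma:=\{(G(s),t):s\in S,\ t\le F(s)\}$ contains $B\times(-\infty,-M)$ for some ball $B$ around $0$ and some $M$. It contains no point $(0,t)$ with $t>w(0)$, so $(0,w(0))\notin\operatorname{int}\Gamma$. Hence there is $(p,\tau)\ne0$ with $\langle p,e\rangle+\tau t\le\tau w(0)$ for all $(e,t)\in\Gamma$. Letting $t\to-\infty$ shows that $\tau\ge0$. If $\tau=0$, then $\langle p,\cdot\rangle\le0$ on $B$, so $p=0$, which is excluded. Dividing by $\tau$ gives the inequality.

For the last assertion, choose finitely many $s_j$ such that the $G(s_j)$ are the vertices of a cube centred at $0$. Convex combinations of the $s_j$ show that $w\ge\min_jF(s_j)$ on this cube.
\end{proof}

The second lemma removes the martingale condition.

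\begin{lemma}\label{lem:drift}
For every $\lambda\in\R^N$ there is $\alpha\in L^2(\mu)$ such that
\[
\sup_{\mathcal Q_0}F_\lambda\ \ge\ \int\bigl(\Psi_\lambda(\alpha(x))-\alpha(x)x\bigr)\,\mu(dx)\ \ge\ -\int\Psi_\lambda^*\,d\mu .
\]
\end{lemma}

\begin{proof}
Let $(X,Z)\sim\mu\otimes\gamma$. For $h\in L^2(\mu)$, the law of $(X,X+h(X),Z)$ belongs to $\mathcal Q$ and has drift $h$. By~\eqref{eq:growth}, $yz-f_\lambda(y)\ge-2y^2-z^2-A$, so $F_\lambda$ is bounded below on these laws for $\|h\|_{L^2(\mu)}\le1$. Thus Lemma~\ref{lem:multiplier} applies with $S=\mathcal Q$, $F=F_\lambda$ and $G(Q)=b_Q$. In view of~\eqref{eq:drift}, it gives $\alpha\in L^2(\mu)$ such that, with $U:=\alpha(X)+Z$,
\begin{equation}\label{eq:free}
\E_Q\bigl[YU-f_\lambda(Y)-\alpha(X)X\bigr]\le\sup_{\mathcal Q_0}F_\lambda
\qquad\text{for all }Q\in\mathcal Q .
\end{equation}

Now $Y$ is unconstrained. Enumerate the rationals as $y_1,y_2,\dots$, and let $Y_n$ be the first of $y_1,\dots,y_n$ at which $yU-f_\lambda(y)$ is largest. This is a bounded Borel function of $(X,Z)$, so \eqref{eq:free} applies to the law of $(X,Y_n,Z)$. As $f_\lambda$ is continuous, the integrable variables $Y_nU-f_\lambda(Y_n)$ increase to $H_\lambda(U)$. By monotone convergence,
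\[
\E\bigl[H_\lambda(\alpha(X)+Z)-\alpha(X)X\bigr]\le\sup_{\mathcal Q_0}F_\lambda .
\]
Integrating out $Z$ gives the first inequality. The second follows from the definition of $\Psi_\lambda^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi\in\mathcal M_2(\mu)$ and $\lambda\in\R^N$. By the definition of $H_\lambda$,
\[
yz-f_\lambda(y)\le H_\lambda(a+z)-ay\qquad\text{for all }a,y,z\in\R .
\]
For $\mu$-a.e.\ $x$, the law $\pi^x$ has mean $x$ and a finite second moment. For such $x$, integrate against $q\in\Pi(\pi^x,\gamma)$, then take the supremum over $q$ and the infimum over $a$. This gives $\MC(\pi^x,\gamma)-\int f_\lambda\,d\pi^x\le-\Psi_\lambda^*(x)$. Integrating in $x$, we obtain
\begin{equation}\label{eq:weak}
J(\pi)-\lambda\cdot\overline C(\pi)\le-\int\Psi_\lambda^*\,d\mu .
\end{equation}
Hence $V(c)\le D_c(\lambda)$ for every $\lambda$.

Now let $c\in\operatorname{int}\mathcal C$. Apply Lemma~\ref{lem:multiplier} with $S=\mathcal Q_0$, $F=F_0$ and $G(Q)=c-\E_Qg(Y)$. By~\eqref{eq:lift}, $G(S)=c-\mathcal C$ is a neighbourhood of $0$, and $w(0)\le V(c)$. So there is $\lambda\in\R^N$ with
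\[
\lambda\cdot c+F_\lambda(Q)=F_0(Q)+\lambda\cdot G(Q)\le V(c)\qquad\text{for all }Q\in\mathcal Q_0 .
\]
Taking the supremum over $Q$ and using Lemma~\ref{lem:drift}, we get $D_c(\lambda)\le V(c)$.
\end{proof}

\begin{remark}
We used only that $g$ is continuous with at most linear growth, and we never used the order of the state space. The same proof therefore works for $\mu,\gamma$ on $\R^d$ and any such $g:\R^d\to\R^N$, with products read as scalar products.

The smoothness of $\Psi_\lambda$, on which the construction in~\cite{KNS} rests, can fail in the setting of Theorem~\ref{thm:main}. For $\gamma=\delta_0$, $N=1$, $K_1=0$ and $\lambda=-1$, the function $\Psi_\lambda(a)=\frac12\max\{a^2,(a+1)^2\}$ has a corner at $a=-\frac12$.
\end{remark}

\section{Boundary prices and connection to Bass martingales}\label{sec:further}

Adding a compactness argument, of the kind used for primal existence in \cite[Lemma~3.2]{KNS}, removes the interiority condition from the duality formula.

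\begin{proposition}\label{prop:boundary}
For every $c\in\mathcal C$ there is $Q^*\in\mathcal Q_0$ with $\E_{Q^*}g(Y)=c$ and
\[
F_0(Q^*)=J(\pi_{Q^*})=V(c)=\inf_{\lambda\in\R^N}D_c(\lambda).
\]
\end{proposition}

\begin{proof}
Put $m:=\inf_\lambda D_c(\lambda)$, which is finite because $m\ge V(c)$. For $n\ge1$, apply Lemma~\ref{lem:multiplier} with
\[
S=\mathcal Q_0\times\{e\in\R^N:|e|\le1/n\},\qquad F(Q,e)=F_0(Q),\qquad G(Q,e)=c-\E_Qg(Y)+e .
\]
Here $0\in\operatorname{int}G(S)$ because $c\in\mathcal C$. Setting $e=0$ in the conclusion and using Lemma~\ref{lem:drift}, we find $\lambda$ with $D_c(\lambda)\le w(0)$. Thus $w(0)\ge m$, so there is $Q_n\in\mathcal Q_0$ with
\[
|\E_{Q_n}g(Y)-c|\le1/n,\qquad F_0(Q_n)\ge m-1/n .
\]

Since $yz-\frac12y^2\le z^2-\frac14y^2$, the laws $Q_n$ have bounded second moments. By Prokhorov's theorem a subsequence converges weakly to some $Q^*\in\mathcal Q$. By uniform integrability, integrals of continuous functions of linear growth converge along this subsequence. Hence $\E_{Q^*}g(Y)=c$, and $\E_{Q^*}[\varphi(X)(Y-X)]=0$ for all bounded continuous $\varphi$. Such $\varphi$ are dense in $L^2(\mu)$, so $Q^*\in\mathcal Q_0$.

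Finally, $F_0(Q)=\frac12\int z^2\,d\gamma-\frac12\E_Q(Y-Z)^2$ is weakly upper semicontinuous on $\mathcal Q$. Together with~\eqref{eq:lift}, this gives $m\le F_0(Q^*)\le J(\pi_{Q^*})\le V(c)\le m$.
\end{proof}

On the boundary, however, the infimum need not be attained.

\begin{example}
Take $\mu=\delta_0$, $\gamma=\mathcal N(0,1)$, $N=1$, $K_1=0$ and $c=0$. The only admissible coupling is $\delta_{(0,0)}$, so $V(0)=0$. For any $\lambda$, the identity $f_\lambda(0)=0$ and~\eqref{eq:growth} give $H_\lambda(u)\ge(u^2/4-A)_+$. Hence the finite convex function $\Psi_\lambda$ is strictly positive and tends to $+\infty$ at $\pm\infty$. It follows that $D_0(\lambda)=\min_a\Psi_\lambda(a)>V(0)$.
\end{example}

In the interior, the two multipliers describe the optimizer. This recovers the form of the solution given in \cite[Corollary~3.6, Theorem~4.3]{KNS}.

\begin{corollary}
Let $c\in\operatorname{int}\mathcal C$ and let $\gamma$ have no atoms. Let $\lambda$ minimize $D_c$, let $\alpha$ be given by Lemma~\ref{lem:drift} for this $\lambda$, and let $Q^*$ be as in Proposition~\ref{prop:boundary}. Then
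\[
Y=H_\lambda'(\alpha(X)+Z)\qquad Q^*\text{-a.s.}
\]
If $\gamma=\mathcal N(0,1)$, the optimal coupling $\pi_{Q^*}$ is the law of $(M_0,M_1)$ for the Bass martingale $M_t=\E[H_\lambda'(B_1)\mid B_t]$, where $B$ is a Brownian motion with initial law $\alpha_\#\mu$.
\end{corollary}

\begin{proof}
Put $U=\alpha(X)+Z$. By \eqref{eq:lift} and~\eqref{eq:weak},
\[
\sup_{\mathcal Q_0}F_\lambda\le-\int\Psi_\lambda^*\,d\mu=V(c)-\lambda\cdot c=F_\lambda(Q^*).
\]
Since $b_{Q^*}=0$, Lemma~\ref{lem:drift} then gives
\[
\E_{Q^*}\bigl[H_\lambda(U)-\alpha(X)X\bigr]\le F_\lambda(Q^*)=\E_{Q^*}\bigl[YU-f_\lambda(Y)-\alpha(X)X\bigr].
\]
But $YU-f_\lambda(Y)\le H_\lambda(U)$ everywhere, so equality holds almost surely, and $Y$ is a subgradient of $H_\lambda$ at $U$. The finite convex function $H_\lambda$ is differentiable outside a countable set, and the law of $U$ has no atoms. Therefore $Y=H_\lambda'(U)$ almost surely.

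In the Gaussian case, take $B_t=\alpha(X)+W_t$, where $W$ is a standard Brownian motion independent of $X\sim\mu$. Then $(X,M_1)$ has law $\pi_{Q^*}$, and $M_0=\int H_\lambda'(\alpha(X)+z)\,\gamma(dz)=X$ because $b_{Q^*}=0$.
\end{proof}

\end{document}
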